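\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\tcbset{stmt/.style={colback=white!95!gray,colframe=black,boxrule=0.5pt,sharp corners,breakable}}
\tcolorboxenvironment{theorem}{stmt}
\tcolorboxenvironment{prop}{stmt}
\tcolorboxenvironment{lemma}{stmt}
\tcolorboxenvironment{cor}{stmt}
\tcolorboxenvironment{setting}{stmt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fC}{\mathfrak{C}}

\title{A short proof of the strong error bound\\ for the stochastic momentum optimizer}
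\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Stochastic gradient descent (SGD) with momentum is a building block of widely used optimizers for deep neural networks. Gallon and Jentzen bounded its mean square error in terms of the step size and the mini-batch size under a one-point convexity condition. This note gives a short, self-contained proof of their theorem. We attach to each iterate a segment pointing in its direction of motion. Up to centered noise, each point of the new segment is a convex combination of a point of the old segment and a plain gradient step. The largest mean square error on the segment therefore obeys the usual recursion for SGD without momentum.
\end{abstract}

\tableofcontents

\section{Introduction}

Neural networks are commonly trained with variants of \emph{stochastic gradient descent} (SGD) that move along a running average of past gradients. This device, called momentum, goes back to Polyak \cite{Polyak}. It complicates the error analysis, because the averaged gradient need not be a descent direction at the current iterate. The usual remedy is to estimate position and momentum separately and to balance the estimates in a weighted Lyapunov functional. We show that for the error bound of Gallon and Jentzen \cite{GJ} one application of the convexity of the squared norm can replace this procedure.

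\subsection{Main result: Error bound for momentum SGD}

The following is \cite[Theorem 1.1]{GJ}, with the same hypotheses and the same conclusion. We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$, and $\|\cdot\|$ is the Euclidean norm.

\begin{theorem}[Gallon and Jentzen]\label{thm:main}
Let $d,\delta\in\N$, $\xi,\vartheta\in\R^d$, $\alpha\in[0,1)$, $c,\Gamma\in(0,\infty)$, and $\lambda\in(0,1)$. Let $U_{n,j}$, $(n,j)\in\N_0^2$, be i.i.d.\ random variables in $\R^\delta$, and let $G\colon\R^d\times\R^\delta\to\R^d$ be measurable with $\E[\|G(\theta,U_{0,1})\|]<\infty$ for every $\theta\in\R^d$. Suppose that $g(\theta)=\E[G(\theta,U_{0,1})]$ satisfies
\begin{equation}\label{eq:coercive}
\langle\theta-\vartheta,g(\theta)\rangle\ge c\max\{\|\theta-\vartheta\|^2,\|g(\theta)\|^2\}
\qquad\text{for all }\theta\in\R^d.
\end{equation}
For $J,n\in\N$ define $\Theta^J_0=\xi$, $\m^J_0=0$,
\[
\m^J_n=\alpha\m^J_{n-1}+\frac{1-\alpha}{J}\sum_{j=1}^J G(\Theta^J_{n-1},U_{n,j}),
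\qquad
\Theta^J_n=\Theta^J_{n-1}-\Gamma n^{-\lambda}\m^J_n,
\]
and suppose that $\sigma=\sup_{J,n\in\N}\bigl(\E[\|G(\Theta^J_{n-1},U_{0,1})\|^2]\bigr)^{1/2}$ is finite. Then there is $\fC\in(0,\infty)$ such that
\begin{equation}\label{eq:main}
\E\bigl[\|\Theta^J_n-\vartheta\|^2\bigr]\le\fC\bigl(\exp(-\fC^{-1}n^{1-\lambda})+J^{-1}n^{-\lambda}\bigr)
\qquad\text{for all }J,n\in\N.
\end{equation}
\end{theorem}

Here the $U_{n,j}$ are the data, $J$ is the mini-batch size, $\alpha$ is the momentum parameter, and $\vartheta$ is the point to be found. The field $g$ need not be a gradient and need not be continuous away from $\vartheta$. The constant $\fC$ is the same for all mini-batch sizes.

The proof rests on one identity. With $\beta=\sqrt\alpha$, all $\theta,m\in\R^d$ and $s\ge0$ satisfy
\begin{equation}\label{eq:split}
\theta-s\bigl(\alpha m+(1-\alpha)g(\theta)\bigr)
=\beta\bigl[\theta-\beta s\,m\bigr]+(1-\beta)\bigl[\theta-(1+\beta)s\,g(\theta)\bigr].
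\end{equation}
In words, a move along the new momentum is a convex combination of a move along the old momentum, with $s$ shrunk to $\beta s$, and a plain gradient step. The second bracket is controlled by \eqref{eq:coercive}. The first is controlled by induction, provided that we bound the error on a whole segment in front of the iterate.

\subsection{Literature review}

The only earlier proof of Theorem~\ref{thm:main} known to us is the original one. It derives coupled inequalities for the mean square error, the second moment of the momentum, and the correlation between error and momentum \cite[Subsection 2.2]{GJ}. These are merged in a three-term functional with two tuned weights \cite[Subsection 2.3]{GJ}. Lemma~\ref{lem:gd} and Proposition~\ref{prop:step} below replace both subsections. Mean square bounds for a related scheme with smooth, strongly convex objectives were obtained earlier in \cite{GPS}.

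The other standard approach uses a single extrapolated point, which for a constant step size $\gamma$ is $\Theta_n-\frac{\alpha}{1-\alpha}\gamma\m_n$. See \cite{GFJ} for the deterministic case and \cite{LGY,LY,SGD} for stochastic versions. This point moves like an SGD iterate, except that the gradient is evaluated at a different point. The mismatch is absorbed by adding a momentum term or an objective value to the Lyapunov functional. For example, \cite{LZW} transfers the contraction of SGD to momentum SGD, for constant steps and Lipschitz gradients, through a $2\times2$ system of inequalities and its Perron weights. Our segment contains this extrapolated point. In \eqref{eq:split}, however, the gradient step starts where the gradient is evaluated, so no mismatch arises. We need no correlation estimate, no coupled inequality for the momentum, and no weights to balance.

The principle of proving stability by writing a scheme as a convex combination of Euler steps is borrowed from numerical analysis. It is familiar from the work of Shu and Osher \cite{SO}. Hundsdorfer, Ruuth, and Spiteri \cite{HRS} applied it to multistep methods with negative coefficients by first rewriting the recursion, and this is the closest antecedent of our argument. The contribution of this note is the use of the splitting \eqref{eq:split} on a segment, which also accommodates noise and decreasing steps. The remaining ingredients are standard. The comparison argument in Proposition~\ref{prop:rate} is in the tradition of Chung \cite{Chung}, and a version of it occurs in \cite{GJ}, as do the mini-batch variance bound and the crude estimate for the first iterates.

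\subsection{Structure of this article}

Section~\ref{sec:2} proves the one-step recursion for arbitrary nonincreasing step sizes. Subsection~\ref{sec:sub} solves it and completes the proof of Theorem~\ref{thm:main}. Subsection~\ref{sec:other}, which that proof does not use, treats the other step sizes considered in \cite{GJ}. No result from the works cited above enters the proofs.

\section{SGD with momentum: framework and convexity argument}\label{sec:2}

We first fix the notation. We then recall the contraction of a plain gradient step and carry it over to the momentum method.

\subsection{Framework}

\begin{setting}\label{set}
Let $d\in\N$, $\vartheta\in\R^d$, $\alpha\in[0,1)$, $c\in(0,\infty)$, $v\in[0,\infty)$, and $\gamma_1\ge\gamma_2\ge\dots>0$. Let $g\colon\R^d\to\R^d$ be measurable and satisfy \eqref{eq:coercive}. Let $(\Theta_n)_{n\in\N_0}$, $(\m_n)_{n\in\N_0}$, and $(\varepsilon_n)_{n\in\N}$ be square integrable processes in $\R^d$, adapted to a filtration $(\cF_n)_{n\in\N_0}$, such that for all $n\in\N$
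\begin{gather*}
\m_n=\alpha\m_{n-1}+(1-\alpha)\bigl(g(\Theta_{n-1})+\varepsilon_n\bigr),
\qquad\Theta_n=\Theta_{n-1}-\gamma_n\m_n,\\
\E[\varepsilon_n\mid\cF_{n-1}]=0,\qquad\E[\|\varepsilon_n\|^2]\le v.
\end{gather*}
Put $\beta=\sqrt\alpha$ and $a=(1-\alpha)c$, and for $n\in\N$ put
\[
h_n=\frac{\beta\gamma_n}{1-\beta},
\qquad
M_n=\sup_{0\le t\le h_n}\E\bigl[\|\Theta_n-t\m_n-\vartheta\|^2\bigr].
\]
\end{setting}

\begin{remark}[Interpretation of Setting~\ref{set}]
The variable $\varepsilon_n$ is the sampling error of the $n$-th mini-batch. The number $M_n$ is the largest mean square error on the segment from $\Theta_n$ to $\Theta_n-h_n\m_n$. It is finite, and $t=0$ gives $\E[\|\Theta_n-\vartheta\|^2]\le M_n$. The value $h_n$ solves $\beta(h_n+\gamma_n)=h_n$, so that the shrinking in \eqref{eq:split} makes up for one step of the method.
\end{remark}

\subsection{One-step recursion}

\begin{lemma}\label{lem:gd}
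Assume Setting~\ref{set}. Then $c\le1$, and all $\theta\in\R^d$ and $\tau\in[0,c]$ satisfy
\[
\|\theta-\tau g(\theta)-\vartheta\|^2\le(1-c\tau)\|\theta-\vartheta\|^2.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
By \eqref{eq:coercive} and $\tau\le c$ we have $\tau^2\|g(\theta)\|^2\le\tau\langle\theta-\vartheta,g(\theta)\rangle$. Expanding the square and using \eqref{eq:coercive} again gives
\[
\|\theta-\tau g(\theta)-\vartheta\|^2\le\|\theta-\vartheta\|^2-\tau\langle\theta-\vartheta,g(\theta)\rangle\le(1-c\tau)\|\theta-\vartheta\|^2.
\]
Taking $\tau=c$ and $\theta\ne\vartheta$ shows that $c\le1$.
\end{proof}

\begin{prop}\label{prop:step}
Assume Setting~\ref{set}. Then every $n\ge2$ with $\gamma_n\le a/4$ satisfies
\begin{equation}\label{eq:rec}
M_n\le(1-a\gamma_n)M_{n-1}+4v\gamma_n^2.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Fix $t\in[0,h_n]$ and put $s=t+\gamma_n$ and $\tau=(1+\beta)s$. Then $\gamma_n\le s\le\gamma_n/(1-\beta)$, and hence
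\begin{equation}\label{eq:ranges}
\beta s\le h_n\le h_{n-1},\qquad
(1-\alpha)s\le2\gamma_n,\qquad
\tau\le2s\le\frac{4\gamma_n}{1-\alpha}\le c.
\end{equation}
Since $\Theta_n-t\m_n=\Theta_{n-1}-s\m_n$, the identity \eqref{eq:split} gives
\[
\Theta_n-t\m_n-\vartheta=\beta A+(1-\beta)B-(1-\alpha)s\,\varepsilon_n,
\]
where
\[
A=\Theta_{n-1}-\beta s\,\m_{n-1}-\vartheta
\qquad\text{and}\qquad
B=\Theta_{n-1}-\tau g(\Theta_{n-1})-\vartheta.
\]
In view of \eqref{eq:ranges}, the definition of $M_{n-1}$ gives $\E[\|A\|^2]\le M_{n-1}$, and Lemma~\ref{lem:gd} gives $\E[\|B\|^2]\le(1-c\tau)M_{n-1}$. Both $A$ and $B$ are $\cF_{n-1}$-measurable, so they are orthogonal to $\varepsilon_n$ in $L^2$. By the convexity of the squared norm,
\begin{align*}
\E\bigl[\|\Theta_n-t\m_n-\vartheta\|^2\bigr]
&=\E\bigl[\|\beta A+(1-\beta)B\|^2\bigr]+(1-\alpha)^2s^2\,\E[\|\varepsilon_n\|^2]\\
&\le\beta M_{n-1}+(1-\beta)(1-c\tau)M_{n-1}+4v\gamma_n^2\\
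&=(1-as)M_{n-1}+4v\gamma_n^2.
\end{align*}
Now use $s\ge\gamma_n$ and take the supremum over $t$.
\end{proof}

\section{Strong error bounds and convergence rates}

Inequality \eqref{eq:rec} is the familiar recursion for SGD without momentum. It remains to solve it.

\subsection{Sublinear step sizes}\label{sec:sub}

\begin{prop}\label{prop:rate}
Assume Setting~\ref{set} with $\gamma_n=\Gamma n^{-\lambda}$, where $\Gamma>0$ and $\lambda\in(0,1)$. Let $N\in\N$ be so large that $\frac{2}{an}\le\gamma_n\le\frac a4$ for all $n>N$. Then every $n\ge N$ satisfies
\begin{equation}\label{eq:rate}
\E\bigl[\|\Theta_n-\vartheta\|^2\bigr]\le M_n\le M_N\exp\Bigl(-a\sum_{N<k\le n}\gamma_k\Bigr)+\frac{8v}{a}\,\gamma_n.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Put $K=8v/a$ and let $n>N$. Using in turn $\gamma_n\le\gamma_{n-1}$, $\frac a2\gamma_n\ge\frac1n$, and $\gamma_n=(1-\frac1n)^\lambda\gamma_{n-1}$, we get
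\begin{equation}\label{eq:compare}
(1-a\gamma_n)\gamma_{n-1}+\tfrac a2\gamma_n^2
\le\bigl(1-\tfrac a2\gamma_n\bigr)\gamma_{n-1}
\le\bigl(1-\tfrac1n\bigr)\gamma_{n-1}\le\gamma_n.
\end{equation}
Adding $K$ times this inequality to \eqref{eq:rec} yields
\[
M_n-K\gamma_n\le(1-a\gamma_n)(M_{n-1}-K\gamma_{n-1}).
\]
Since $a\le c\le1$ and $\gamma_n\le a/4$, we have $0\le1-a\gamma_n\le e^{-a\gamma_n}$. Induction on $n$, starting from $M_N-K\gamma_N\le M_N$, proves \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $J$ and omit it from the superscripts. Put $\gamma_n=\Gamma n^{-\lambda}$ and $Y_{n,j}=G(\Theta_{n-1},U_{n,j})$. Let $\cF_n$ be generated by the $U_{k,j}$ with $1\le k\le n$ and $j\in\N$. The processes $\Theta$ and $\m$ are adapted, and $g$ is measurable by Fubini's theorem.

The family $U_{0,1},U_{n,1},\dots,U_{n,J}$ is i.i.d.\ and independent of $\cF_{n-1}$. Hence $\E[\|Y_{n,j}\|^2]\le\sigma^2$, and given $\cF_{n-1}$ the variables $Y_{n,1},\dots,Y_{n,J}$ are independent with mean $g(\Theta_{n-1})$. Thus $\varepsilon_n=\frac1J\sum_{j=1}^JY_{n,j}-g(\Theta_{n-1})$ satisfies
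\[
\E[\varepsilon_n\mid\cF_{n-1}]=0,\qquad
\E[\|\varepsilon_n\|^2]=\frac1{J^2}\sum_{j=1}^J\E\bigl[\|Y_{n,j}-g(\Theta_{n-1})\|^2\bigr]\le\frac{\sigma^2}J.
\]
Moreover, $\m_n$ is a deterministic convex combination of $0$ and the $Y_{k,j}$, so its $L^2$-norm is at most $\sigma$. In particular $\Theta_n=\xi-\sum_{k=1}^n\gamma_k\m_k$ is square integrable, and Setting~\ref{set} holds with $v=\sigma^2/J$.

Since $\gamma_n\to0$ and $n\gamma_n\to\infty$, we can choose $N$ as in Proposition~\ref{prop:rate}, depending only on $a$, $\Gamma$, and $\lambda$. For $n\le N$ the triangle inequality in $L^2$ gives
\[
M_n\le R:=\bigl(\|\xi-\vartheta\|+(N\Gamma+h_1)\sigma\bigr)^2.
\]
For $n>N$ we use \eqref{eq:rate} together with $\sum_{N<k\le n}\gamma_k\ge(n-N)\gamma_n\ge\Gamma(n^{1-\lambda}-N)$. In both cases
\[
\E\bigl[\|\Theta_n-\vartheta\|^2\bigr]\le R\exp\bigl(a\Gamma(N-n^{1-\lambda})\bigr)+\frac{8\Gamma\sigma^2}{a}\,J^{-1}n^{-\lambda}.
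\]
This gives \eqref{eq:main} with $\fC=\max\{Re^{a\Gamma N},\,(a\Gamma)^{-1},\,8\Gamma\sigma^2/a\}$, which does not depend on $J$ or $n$.
\end{proof}

\begin{remark}[Explicit constants]
The explicit estimate in \cite[Subsection 3.1]{GJ} has the decay factor $\exp(-\frac{a\Gamma}{1-\lambda}n^{1-\lambda})$ and the noise term $4(2-\alpha)v\gamma_n/a$, where $v=\sigma^2/J$. The argument above gives both, with a different starting index and a different prefactor of the exponential. The decay factor follows from \eqref{eq:rate} by comparing the sum with an integral. For the noise term, take $\kappa\in(0,1)$ and enlarge $N$ so that $(1-\kappa)a\gamma_n\ge1/n$ for $n>N$. As in \eqref{eq:compare} we then have $(1-a\gamma_n)\gamma_{n-1}+\kappa a\gamma_n^2\le\gamma_n$, so \eqref{eq:rate} holds with $4/\kappa$ in place of $8$. The choice $\kappa=1/(2-\alpha)$ gives the constant of \cite{GJ}.
\end{remark}

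\subsection{Inverse-linear and general step sizes}\label{sec:other}

The same recursion covers the two further classes of step sizes in \cite[Subsections 3.2 and 3.3]{GJ}.

\begin{cor}\label{cor:other}
Assume Setting~\ref{set} and let $N\in\N$ satisfy $\gamma_N\le a/4$.
\begin{enumerate}
\item[(i)] If $\gamma_n=\Gamma/n$ for all $n$, and $\rho=a\Gamma$, then every $n\ge N$ satisfies
\[
\E\bigl[\|\Theta_n-\vartheta\|^2\bigr]\le\Bigl(\frac{N+1}{n+1}\Bigr)^{\rho}M_N+\frac{2^{\rho+2}v\Gamma^2}{(n+1)^\rho}\sum_{N<k\le n}k^{\rho-2}.
\]
\item[(ii)] If $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$, then $\E[\|\Theta_n-\vartheta\|^2]\to0$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
For (i), let $n>N$ and multiply \eqref{eq:rec} by $(n+1)^\rho$. Since $(1+\frac1n)^\rho(1-\frac\rho n)\le e^{\rho/n}e^{-\rho/n}=1$ and $n+1\le2n$, we obtain
\[
(n+1)^\rho M_n\le n^\rho M_{n-1}+2^{\rho+2}v\Gamma^2n^{\rho-2},
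\]
which telescopes. For (ii), let $L\ge N$ and $D=4v\gamma_L/a$. For $n>L$, \eqref{eq:rec} and $\gamma_n\le\gamma_L$ give $M_n-D\le(1-a\gamma_n)(M_{n-1}-D)$. The factors $1-a\gamma_n$ lie in $[0,1]$ and their product tends to zero, so $\limsup_{n\to\infty}M_n\le4v\gamma_L/a$. Now let $L\to\infty$.
\end{proof}

The second term in (i) is $O(vn^{-\rho})$ for $\rho<1$, $O(vn^{-1}\log n)$ for $\rho=1$, and $O(vn^{-1})$ for $\rho>1$. These are the three regimes found in \cite{GJ}.

\end{document}
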